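# The Alignment Game with Accumulating Data: Almost Sure Collapse from Every Initial Dataset

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Alignment Game, an *Owner* and a *Public* curate data in turn, and the surviving outputs join a growing dataset. Existing analyses replace this random process by a deterministic recursion that discards the past. We analyze the accumulating process itself, on any compact output space and from any initial dataset. We prove that its reward distribution collapses almost surely whenever the Public compares pairs, and for all but finitely many other pool sizes. In degenerate cases the collapse is established in logarithmic time average. We also identify the possible winners and the exact power-law rate. For concave rewards the winner is a weighted Nash bargaining solution, whoever moves first. The proof rests on a new inequality for nonlinear Pólya urns with infinitely many colors: almost surely, the time-averaged divergence of the mean dynamics is at most zero.

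## 1 Introduction

The Alignment Game (Anonymous; see also Falahati et al., 2025) asks which values survive when a developer and its users repeatedly filter a model's training data. Its loop adds finitely many curated outputs to the dataset in each round. Its theorems, however, concern a *replacement* recursion, in which each generation has infinite data and no memory. Deterministic recursions, sometimes mixed with reference data, are also the setting of the results for one curator (Ferbach et al., 2024), heterogeneous curators (Zhao et al., 2025), randomly chosen rewards (Falahati et al., 2026), and evolving preferences (Wei et al., 2026).

The distinction matters. Accumulation prevents collapse in uncurated models (Gerstgrasser et al., 2024), although selection bias can precipitate collapse in Gaussian ones (Qiao et al., 2026). With two curators, the accumulating loop is a nonlinear Pólya urn in which neither reward need improve. Urns driven by comparisons can cycle forever (Laslier and Laslier, 2013). Classical results exclude individual unstable equilibria and periodic orbits of urns with finitely many colors (Pemantle, 1990; Benaïm et al., 2004), but they do not determine the global outcome.

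Our first contribution is a global theorem for this process. It gives almost sure collapse with no exceptional initial data, no convexity, and no bound on the number of outputs. We characterize the surviving rewards and, in doing so, correct the claim that the Owner dictates the outcome when preferences are disjoint.

Our second contribution is the inequality behind this theorem, which holds for a general class of urns. Volume expansion in log-odds coordinates has been used to study deterministic learning in finite games (Cheung and Piliouras, 2020). We obtain an exact stochastic counterpart from the exchangeability of the urn of Blackwell and MacQueen (1973). It needs no volume form, so it applies in infinite dimensions. Two further steps adapt known ideas: the bounds on adaptive play in supermodular games of Milgrom and Roberts (1990), and the use of Lyapunov functions with a null set of critical values (Benaïm, 1999).

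## 2 Mathematical Framework

Let $\mathcal X$ be a compact metric space with continuous rewards $r_O,r_P$, and let $K,M\ge2$ be the pool sizes. The initial data form a finite measure $\mu_0$ of mass $\theta>0$. This may be the counting measure of a dataset, or a continuous distribution with weight $\theta$.

Curation depends only on rewards, so we identify an output with its reward pair $x=(a_x,b_x)=(r_O,r_P)$. Let $Z\subset\mathbb R^2$ be the support of $\mu_0$ after this identification. Write $w_x=e^{a_x}$ and $v_x=e^{b_x}$. Convergence of distributions is weak convergence.

**Definition 1 (Bradley–Terry Weights; Ferbach et al., 2024).** For a distribution $q$ on $Z$, let

$$H_O(x)=\mathbb E\frac{Kw_x}{w_x+\sum_{j<K}w_{Y_j}},\qquad \tilde q=H_O\,q,\qquad H_P(x)=\mathbb E\frac{Mv_x}{v_x+\sum_{j<M}v_{Y'_j}},$$

where $Y_1,\dots,Y_{K-1}\sim q$ and $Y'_1,\dots,Y'_{M-1}\sim\tilde q$ are independent. Put $F(x;q)=H_O(x)H_P(x)$ and $\hat q=F(\cdot\,;q)\,q$.

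**Definition 2 (Uninvadable Points).** The weight of a rare output $x$ in a dataset concentrated at $y$ is

$$\Phi(x,y)=F(x;\delta_y)=\frac{Kw_x}{w_x+(K-1)w_y}\cdot\frac{Mv_x}{v_x+(M-1)v_y}.$$

The *uninvadable set* is $U=\{y\in Z:\Phi(x,y)\le1\text{ for all }x\in Z\}$. A point $y\in U$ is *strict* if $\Phi(x,y)<1$ for all $x\in Z\setminus\{y\}$.

**Definition 3 (Welfare).** Let $W(x)=(1-\frac1K)a_x+(1-\frac1M)b_x$.

Every maximizer of $W$ is a strict point of $U$ (Lemma 2). Let $\mathcal R$ be the smallest closed axis-parallel rectangle containing $U$, and let $\log\Lambda$ be its longer side.

**Assumption 1 (Pool Sizes).** *Either $M=2$, or $(K-1)(M-1)>\Lambda^9(\Lambda-1)^4$.*

Since $\log\Lambda\le\operatorname{diam}Z$, this excludes only finitely many pairs $(K,M)$ for given rewards. In particular, it covers the large pools assumed in the source paper.

## 3 Problem Definition

After $t$ rounds the dataset is $\mu_t$. It has mass $n_t=\theta+t$ and distribution $q_t=\mu_t/n_t$. A round has four steps.

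1. **Owner Curation:** The Owner selects from pools of $K$ draws from $q_t$, with probabilities proportional to $w$.
2. **Model Generation:** The model learns the law $\tilde q_t$ of these selections and generates $M$ outputs.
3. **Public Feedback:** The Public keeps one output $X_{t+1}$, with probabilities proportional to $v$.
4. **Dataset Update:** $\mu_{t+1}=\mu_t+\delta_{X_{t+1}}$.

As in the source paper, learning is exact. Given the past,

$$X_{t+1}\sim F(x;q_t)\,q_t(dx).\tag{1}$$

Proposition 6 allows many outputs to be kept between retrainings.

Round $s$ changes the distribution by order $1/n_s$. The natural clock and time average are therefore

$$\tau_t=\sum_{s<t}\frac1{n_s}=\log t+O(1),\qquad \nu_t=\frac1{\tau_t}\sum_{s<t}\frac{q_s}{n_s}.$$

Can conflict between the curators keep this dataset diverse, at an equilibrium or by oscillation? If it cannot, which outputs survive?

## 4 Theoretical Analysis

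**Theorem 1 (Localization and Bargaining).** *For all $K,M\ge2$, the following hold almost surely.*

*(i) Localization: Every limit point of $q_t$ is supported on Pareto-optimal points of $Z$ lying in $\mathcal R$. In particular, if $U=\{y\}$, then $q_t\to\delta_y$.*

*(ii) Bargaining: Suppose that $\mathcal X\subset\mathbb R^d$ is convex, the initial data have full support, and both rewards are concave. If the weighted Nash product $(e^{r_O})^{1-1/K}(e^{r_P})^{1-1/M}$ has a unique maximizer $x^\star$, then the distribution of outputs converges to $\delta_{x^\star}$.*

**Remark 1.** The proof also applies to the replacement recursion. It shows that Theorem 3 of the source paper, on Owner dominance, is false. Take two outputs, and let the Owner prefer $y$ by a weight ratio of $5/4$ and the Public prefer $x$ by a ratio of $2$. Then $\Phi(x,y)\ge\frac45\cdot\frac43>1$. Hence $U=\{x\}$, and the Public's favorite wins for all $K,M$.

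**General conflict.** Localization can be uninformative. If $r_P=-r_O$ and $K=M$, then $W=0$ and $U=Z$. To handle such cases we prove a general fact about urns.

A *selection urn* is a process (1) on a compact metric space $Z=\operatorname{supp}\mu_0$ in which $F(x;q)=\int g(x,\cdot)\,dq^{\otimes k}$ for some positive continuous $g$, and $\int F(x;q)\,q(dx)=1$ for all $q$. Our loop is one: $g$ is $KM$ times the probability that the first of $KM$ given items survives both stages. Write $\partial_z$ for the derivative in $q$ in the direction $\delta_z-q$, and define

$$D(q)=\int \partial_zF(x;q)\big|_{z=x}\,q(dx).$$

For finite $Z$, this is the divergence of the flow $\dot q=\hat q-q$ in log-odds coordinates.

**Theorem 2 (Divergence Inequality).** *For every selection urn and every initial measure, almost surely*

$$\limsup_{t\to\infty}\frac1{\tau_t}\sum_{s<t}\frac{D(q_s)}{n_s}\le0.$$

Under Assumption 1, we show that diversity makes $D$ positive, up to a term whose time average vanishes. This leads to the main result.

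**Theorem 3 (Inevitable Collapse).** *Under Assumption 1, from every initial measure, the following hold almost surely.*

*(i) Collapse: There is a random compact connected set $Y\subseteq U$, on which $W$ is constant, such that the limit points of $\nu_t$ are exactly the point masses $\delta_y$ with $y\in Y$.*

*(ii) Collapse without averaging: If every point of $U$ is strict, these are also exactly the limit points of $q_t$.*

*(iii) Exact rate: If $U$ is finite or countable, then $Y$ is a single point $y$, and every nonempty relatively open $O\subseteq Z$ satisfies*

$$q_t(O)=t^{\,\sup_{x\in O}\Phi(x,y)-1+o(1)}.$$

Accumulation thus makes collapse polynomially slow but does not prevent it. For a finite initial dataset, all points of $U$ are strict outside a Lebesgue-null set of reward values, and the description is complete.

**Corollary 4 (Finite Datasets).** *Suppose that Assumption 1 holds, $Z$ is finite, and every point of $U$ is strict. Then $q_t\to\delta_y$ almost surely for a random $y$, and the values that $y$ takes with positive probability are exactly the points of $U$. For each $x\in Z$, the sequence $t^{1-\Phi(x,y)}q_t(x)$ converges almost surely to a positive finite limit.*

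In this setting, each property in the source paper's trilemma is decided separately. Reward diversity always fails. Both curators' optima survive exactly when the curators share an optimum. The limit is deterministic and independent of the initial proportions exactly when $|U|=1$.

Two further results address the scope of the theorem.

**Proposition 5 (Remaining Pool Sizes).** *For all $K,M\ge2$, the probability that $q_t$ converges to a distribution other than a point mass is zero.*

**Proposition 6 (Batches).** *Suppose that $X_{t+1}$ is drawn from $\hat q_{\sigma(t)}$, where $\sigma(t)\le t$ is the last retraining time in a deterministic schedule and $t-\sigma(t)=O(t^\gamma)$ for some $\gamma<1/2$. Then every almost sure property of (1) still holds.*

## 5 Conclusion

Under Assumption 1, keeping all past data does not protect the Owner–Public loop from collapse. The surviving rewards are uninvadable, a condition that does not depend on who curates first. Our conclusions concern rewards: outputs that both curators value identically may coexist.

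For given rewards, finitely many pairs $(K,M)$ with $M\ge3$ may fall outside Assumption 1. For those pairs we prove localization and exclude diverse limits, but we do not exclude perpetual oscillation.

## References

Anonymous. The Alignment Game: The inevitable conflict of values for shaping the future of generative models. Manuscript.

M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.

M. Benaïm, S. Schreiber, and P. Tarrès. Generalized urn models of evolutionary processes. *Annals of Applied Probability*, 14, 2004.

D. Blackwell and J. MacQueen. Ferguson distributions via Pólya urn schemes. *Annals of Statistics*, 1, 1973.

Y. K. Cheung and G. Piliouras. Chaos, extremism and optimism: Volume analysis of learning in games. arXiv:2005.13996, 2020.

A. Falahati, M. Mohammadi Amiri, K. Larson, and L. Golab. The Alignment Game: A theory of long-horizon alignment through recursive curation. arXiv:2511.12804, 2025.

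A. Falahati, M. Mohammadi Amiri, K. Larson, and L. Golab. Curated synthetic data doesn't have to collapse. arXiv:2605.07724, 2026.

D. Ferbach, Q. Bertrand, A. J. Bose, and G. Gidel. Self-consuming generative models with curated data provably optimize human preferences. arXiv:2407.09499, 2024.

M. Gerstgrasser et al. Is model collapse inevitable? arXiv:2404.01413, 2024.

B. Laslier and J.-F. Laslier. Reinforcement learning from comparisons: Three alternatives is enough, two is not. arXiv:1301.5734, 2013.

P. Milgrom and J. Roberts. Rationalizability, learning, and equilibrium in games with strategic complementarities. *Econometrica*, 58, 1990.

R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*, 18, 1990.

X. Qiao et al. When sample selection bias precipitates model collapse. arXiv:2606.13732, 2026.

X. Wei, T. Xie, D. Zhu, and X. Zhang. Self-consuming generative models with co-evolving human preferences. arXiv:2610.09415, 2026.

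H. Zhao, J. Fu, and T. Pham. Convergence and stability analysis of self-consuming generative models with heterogeneous human curation. arXiv:2511.09002, 2025.

## A Proofs

### A.1 Localization

For a selection urn, define the cumulative growth

$$\ell_t(x)=\sum_{s<t}\frac{F(x;q_s)-1}{n_s}.$$

The functions $\ell_t/\tau_t$ are equicontinuous.

For each $\varepsilon\in\{\frac12,\frac13,\dots\}$, fix a finite Borel partition $\mathcal B_\varepsilon$ of $Z$. We require each cell to have positive $\mu_0$-mass and diameter at most $\varepsilon$, and every $F(\cdot\,;q)$ to oscillate by at most $\varepsilon$ on it. The Voronoi cells of a sufficiently fine finite net have these properties.

**Lemma 1 (Growth of Cells).** *For any selection urn, almost surely and for every such $\varepsilon$:*

*(a) $|\log q_t(B)-\ell_t(x)|\le\varepsilon\tau_t+O(1)$, uniformly over $x\in B\in\mathcal B_\varepsilon$;*

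*(b) $\max_x\ell_t(x)/\tau_t\to0$;*

*(c) $q_t\{x:\ell_t(x)\le-\varepsilon\tau_t\}\to0$.*

*Proof.* Put $N_s=\mu_s(B)$ and $\xi_s=\mathbf 1\{X_{s+1}\in B\}$. The conditional mean of $\xi_s/N_s$ is $\bar F_s/n_s$, where $\bar F_s$ is the $q_s$-average of $F(\cdot\,;q_s)$ over $B$. Deterministically,

$$\sum_s\xi_s/N_s^2\le\sum_{j\ge0}(N_0+j)^{-2}<\infty.$$

So the martingale $\sum_{s<t}(\xi_s/N_s-\bar F_s/n_s)$ is bounded in $L^2$ and converges. By the same bound, $\log N_t-\sum_{s<t}\xi_s/N_s$ converges. Since $\log n_t-\tau_t$ also converges,

$$\log q_t(B)-\sum_{s<t}\frac{\bar F_s-1}{n_s}\quad\text{converges almost surely.}\tag{2}$$

This gives (a). Part (b) follows because every cell has mass at most $1$ and some cell has mass at least $1/|\mathcal B_\varepsilon|$. Part (c) follows from (a) for $\mathcal B_{\varepsilon/2}$. ∎

We return to the two-curator loop. Call a set a *front* if any two distinct points in it satisfy $(a_x-a_y)(b_x-b_y)<0$. The Pareto-optimal points of $Z$ form a front. This front contains $U$, because $\Phi(\cdot,y)$ is strictly increasing in both coordinates and $\Phi(y,y)=1$.

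**Lemma 2 (Invasion Raises Welfare).** *There are $c,C>0$ such that, on the convex hull of $Z$,*

$$c|x-y|^2\le W(x)-W(y)-\log\Phi(x,y)\le C|x-y|^2.\tag{3}$$

*Moreover, $W(U)$ has Lebesgue measure zero.*

*Proof.* The function $d\mapsto\log\frac{Ke^d}{e^d+K-1}$ has value $0$ and slope $1-1/K$ at zero, and its second derivative is negative. Taylor's theorem, applied to both factors of $\Phi$, gives (3).

For $x,y\in U$, it follows that $|W(x)-W(y)|\le C|x-y|^2$. On a front, $x\mapsto a_x-b_x$ is an isometry for the $\ell^1$ distance. Hence $U$ splits into $j$ sets of diameter $O(1/j)$, and $W(U)$ has measure $O(1/j)$ for every $j$. ∎

**Lemma 3 (Survivors).** *Almost surely, $A=\{x\in Z:\limsup_t\ell_t(x)/\tau_t=0\}$ is a nonempty compact set of Pareto-optimal points, and it supports every limit point of $q_t$.*

*Proof.* By equicontinuity and Lemma 1(b), $A$ is closed. For the same reasons, on any compact set disjoint from $A$, the functions $\ell_t/\tau_t$ are eventually bounded above by a negative constant. Lemma 1(c) gives the support claim, so $A$ is nonempty.

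If $x'\ne x$ dominates $x$, then $F(x';q)-F(x;q)$ has a positive minimum over $q$. Lemma 1(b) then gives $x\notin A$. ∎

**Proof of Theorem 1.** (i) Let $y$ be the point of $A$ with the smallest first coordinate. It has the largest second coordinate in $A$. Take $x\in Z$ with $a_x>a_y$. Then $b_x<b_y$, because $y$ is Pareto-optimal. Of the two ratios

$$\frac{w_x/(w_x+S)}{w_y/(w_y+S)},\qquad\frac{v_x/(v_x+S')}{v_y/(v_y+S')},\tag{4}$$

the first increases in $S$ and the second decreases in $S'$. At $S=(K-1)w_y$ and $S'=(M-1)v_y$, their product is $\Phi(x,y)$.

Competitors drawn from $A$ have total weights $S\ge(K-1)w_y$ and $S'\le(M-1)v_y$. Thus $F(x;q)\ge\Phi(x,y)F(y;q)$ for every $q$ supported on $A$. If $\Phi(x,y)>1$, Lemma 3 would give $\liminf_t(F(x;q_t)-F(y;q_t))>0$. Since $y\in A$, this contradicts Lemma 1(b). Hence $\Phi(x,y)\le1$ whenever $a_x>a_y$.

Let $u$ maximize $W$ on $\{x\in Z:a_x\le a_y\}$. Then $a_u\le a_y$, and $W(u)\ge W(y)$ gives $b_u\ge b_y$. By (3), $\Phi(x,u)\le1$ when $a_x\le a_y$. When $a_x>a_y$, applying (4) with all competitors at $u$ gives

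$$\Phi(x,u)\le\Phi(x,y)\,\Phi(y,u)\le1.$$

So $u\in U$. The same argument with the coordinates exchanged gives $u'\in U$ with $a_{u'}\ge\max_Aa$ and $b_{u'}\le\min_Ab$. Therefore $A\subseteq\mathcal R$.

(ii) Suppose $x,y\in Z$ and $W(x)>W(y)$. By concavity, some point of $Z$ is coordinatewise at least $y+\varepsilon(x-y)$. By (3), that point invades $y$ for small $\varepsilon$. Hence $U$ consists of the reward pair of $x^\star$. No other output has this pair, so (i) gives the claim. ∎

For the replacement recursion $p_{t+1}=\hat p_t$ in Remark 1, take $\tau_t=t$ and $\ell_t=\sum_{s<t}\log F(\cdot\,;p_s)$. Then $p_t=e^{\ell_t}p_0$, so Lemma 1 is immediate and the rest of the proof applies.

### A.2 The Divergence Inequality

Let $\mathbb P$ be the law of the selection urn. Let $\mathbb Q$ be the law with the same $\mu_0$ and $F\equiv1$. We use two classical facts about $\mathbb Q$ (Blackwell and MacQueen, 1973):

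- The sequence $X_1,X_2,\dots$ is exchangeable.
- For a finite partition into cells of positive mass, $(q_t(B))_B$ is a martingale whose limit has the Dirichlet law with parameters $(\mu_0(B))_B$.

Define the average leave-one-out weight

$$\rho_s=\frac1s\sum_{j=1}^sF\Big(X_j;\frac{\mu_s-\delta_{X_j}}{n_{s-1}}\Big).$$

**Lemma 4 (Reversal Identity).** *For every nonnegative symmetric function $G$ of $X_1,\dots,X_t$,*

$$\mathbb E_{\mathbb P}\Big[G\prod_{s=1}^t\rho_s^{-1}\Big]=\mathbb E_{\mathbb Q}[G].$$

*Proof.* By (1), the left side equals $\mathbb E_{\mathbb Q}[GL_1\cdots L_t]$, where $L_s=F(X_s;q_{s-1})/\rho_s$. The function $GL_{s+1}\cdots L_t$ is symmetric in $X_1,\dots,X_s$. The average of $L_s$ over all permutations of these variables is $1$. By exchangeability, we can therefore delete $L_1$, then $L_2$, and so on, without changing the expectation. ∎

**Lemma 5 (Expansion).** *With a deterministic bound on the error,*

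$$-\sum_{s=1}^t\log\rho_s=\sum_{s<t}\frac{D(q_s)}{n_s}+\int\ell_t\,d\mu_0+O(1).$$

*Proof.* We have

$$\frac{\mu_s-\delta_x}{n_{s-1}}=q_s-\frac{\delta_x-q_s}{n_{s-1}},\qquad \frac1s\sum_{j=1}^s\delta_{X_j}=q_s+\frac{\theta q_s-\mu_0}{s}.$$

Expand the polynomial $F(x;\cdot)$ to first order and use $\int F(x;q_s)\,q_s(dx)=1$. This gives

$$\rho_s=1-\frac1{n_s}\Big(D(q_s)+\int(F(x;q_s)-1)\,\mu_0(dx)\Big)+O(s^{-2}).$$

Since $\min g\le\rho_s\le\max g$, we may take logarithms and sum. ∎

The term $\int\ell_t\,d\mu_0$ can be negative and of order $\tau_t$. We choose $G$ to cancel it.

**Proof of Theorem 2.** Let

$$G_t=\prod_{B\in\mathcal B_\varepsilon}q_t(B)^{-(1-\varepsilon)\mu_0(B)}.$$

This is a convex function of $(q_t(B))_B$. By Jensen's inequality, $\mathbb E_{\mathbb Q}G_t$ is at most the corresponding expectation under the Dirichlet limit. That expectation is a constant multiple of the integral of $\prod_B\pi_B^{\varepsilon\mu_0(B)-1}$ over the simplex, which is finite.

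By Lemma 4 and Markov's inequality,

$$\mathbb P\Big(G_t\prod_{s\le t}\rho_s^{-1}>e^{\varepsilon\tau_t}\Big)=O(t^{-\varepsilon}).$$

By Borel–Cantelli, this event occurs for only finitely many $t$ of the form $2^j$.

Lemma 1(a) and the bound $\ell_t\ge-\tau_t$ give

$$\log G_t+\int\ell_t\,d\mu_0\ \ge\ \varepsilon\int\ell_t\,d\mu_0-\theta\varepsilon\tau_t-O(1)\ \ge\ -2\theta\varepsilon\tau_t-O(1).$$

With Lemma 5, this yields

$$\sum_{s<t}\frac{D(q_s)}{n_s}\le(1+2\theta)\varepsilon\tau_t+O(1)$$

at dyadic times. Both sides change by $O(1)$ between consecutive dyadic times. Divide by $\tau_t$ and let $\varepsilon\to0$. ∎

### A.3 Inevitable Collapse

We first express $D$ through covariances. Fix $q$, and let $S_j$ be a sum of $j$ independent Owner weights under $q$. Put

$$L(s)=\int e^{-sw}\,dq,\qquad\varphi_s(x)=e^{-sw_x}/L(s).$$

Draw $s>0$ with density proportional to $L(s)^K$. Let $m_O(x)$ be the mean of $\varphi_s(x)$, and let $c_O(x,z)$ be the covariance of $\varphi_s(x)$ and $\varphi_s(z)$. The identity $1/u=\int_0^\infty e^{-su}ds$ gives

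$$m_O(x)=\frac{\mathbb E(w_x+S_{K-1})^{-1}}{\mathbb ES_K^{-1}},\qquad \mathbb E[\varphi_s(x)\varphi_s(z)]=\frac{\mathbb E(w_x+w_z+S_{K-2})^{-1}}{\mathbb ES_K^{-1}}.\tag{5}$$

Set

$$k_O(x,z)=\frac{\mathbb E[\varphi_s(x)\varphi_s(z)]}{m_O(x)}=m_O(z)+\frac{c_O(x,z)}{m_O(x)}.$$

Because $\int\varphi_s\,dq=1$, the functions $m_O$ and $k_O(x,\cdot)$ have $q$-integral $1$, and $c_O(x,\cdot)$ has $q$-integral $0$. Also, $c_O(x,x)>0$ unless $w=w_x$ holds $q$-almost surely.

Define $\Psi_O(q)=(1-\frac1K)\log\mathbb ES_K^{-1}$. Define $m_P,c_P,k_P,\Psi_P$ in the same way from $(\tilde q,v,M)$, and regard $\Psi_P$ as a function of $q$. For a linear combination $\Psi$ of $\Psi_O$ and $\Psi_P$, write

$$\mathcal L\Psi(q)=\int\partial_z\Psi(q)\,\hat q(dz).$$

**Lemma 6 (Decomposition of the Divergence).** *We have*

$$D-\mathcal L\Psi_O=(K-1)\int\frac{c_O(x,x)}{m_O(x)}\,\hat q(dx)+(M-1)\iint k_P(x,y)\,(\partial_x\tilde q)(dy)\,\hat q(dx)\tag{6}$$

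*and*

$$D-\mathcal L(\Psi_O+\Psi_P)=\int\Big[(K-1)\frac{c_O(x,x)}{m_O(x)}+(M-1)\frac{H_O(x)c_P(x,x)}{m_P(x)}+(K-1)(M-1)J(x)\Big]\hat q(dx),\tag{7}$$

*where*

$$J(x)=\int\frac{c_P(x,y)\,k_O(y,x)}{m_P(x)}\,\tilde q(dy)=\int\frac{c_P(x,y)\,c_O(y,x)}{m_P(x)\,m_O(y)}\,\tilde q(dy).$$

*Proof.* Differentiating in one competitor at a time gives

$$\partial_z\log H_O(x)=(K-1)(k_O(x,z)-1),\qquad\partial_z\Psi_O=(K-1)(m_O(z)-1).$$

Since $\tilde q=H_Oq$, it follows that

$$\partial_z\tilde q=H_O(z)\delta_z+\big((K-1)k_O(\cdot,z)-K\big)\tilde q.\tag{8}$$

This signed measure has total mass zero. The chain rule therefore gives

$$\partial_z\log H_P(x)=(M-1)\int k_P(x,\cdot)\,d(\partial_z\tilde q),\qquad\partial_z\Psi_P=(M-1)\int m_P\,d(\partial_z\tilde q).$$

Now $D=\int\partial_z\log F(x;q)|_{z=x}\,\hat q(dx)$, which gives (6). Subtracting $\mathcal L\Psi_P$ replaces $k_P(x,y)$ by $c_P(x,y)/m_P(x)$. Substituting (8) and using $\int c_P(x,\cdot)\,d\tilde q=0$ gives (7) and both forms of $J$. ∎

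**Lemma 7 (Diversity Forces Expansion).** *Under Assumption 1, let $\Psi=\Psi_O$ if $M=2$, and $\Psi=\Psi_O+\Psi_P$ otherwise. Put $E=D-\mathcal L\Psi$. If $q$ is supported on a front in $\mathcal R$, then $E(q)\ge0$, with equality only if $q$ is a point mass.*

*Proof.* On a front, $w$ is nonconstant unless $q$ is a point mass. So if $q$ is not a point mass, then $c_O(x,x)>0$ for every $x$.

*Case 1: $M=2$.* It suffices to show that the last term of (6) is nonnegative. Here

$$H_P(x)k_P(x,y)=1+\beta(x,y),\qquad\beta(x,y)=\frac{v_x-v_y}{v_x+v_y}.$$

The constant $1$ contributes nothing, because $\partial_x\tilde q$ has mass zero. By (8) and the antisymmetry of $\beta$, the term equals $(K-1)\iint\beta(x,y)k_O(y,x)\,\tilde q(dx)\tilde q(dy)$. Symmetrizing turns this into

$$\frac{K-1}2\iint\beta(x,y)\,\mathbb E[\varphi_s(x)\varphi_s(y)]\Big(\frac1{m_O(y)}-\frac1{m_O(x)}\Big)\tilde q(dx)\,\tilde q(dy).$$

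On a front, $v_x>v_y$ implies $w_x<w_y$, and hence $m_O(x)>m_O(y)$ by (5). The integrand is therefore nonnegative.

*Case 2: $(K-1)(M-1)>\Lambda^9(\Lambda-1)^4$.* Rescale both weights to lie in $[1,\Lambda]$ on $\mathcal R$. There, $m_O$, $m_P$ and $H_O$ all lie in $[\Lambda^{-1},\Lambda]$.

Let $w',w''$ be further independent Owner weights, and put $f(u,u')=(u+u'+S_{K-2})^{-1}$. By (5),

$$c_O(x,x)\le\mathbb E(\varphi_s(x)-1)^2=\frac{\mathbb E[f(w_x,w_x)-f(w_x,w'')-f(w',w_x)+f(w',w'')]}{\mathbb ES_K^{-1}}.$$

The mixed derivative of $f$ lies in $[0,2/K^3]$, and $\mathbb ES_K^{-1}\ge1/(K\Lambda)$. Hence $c_O(x,x)\le2\Lambda(\Lambda-1)^2/K^2$. Likewise, $c_P(x,x)\le2\Lambda(\Lambda-1)^2/M^2$.

Write $\alpha_O=c_O(x,x)^{1/2}$ and $\alpha_P=c_P(x,x)^{1/2}$. Cauchy–Schwarz for the two covariances gives

$$|J(x)|\le\frac{2\Lambda^3(\Lambda-1)^2}{KM}\,\alpha_O\alpha_P.$$

The integrand of (7) is thus at least

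$$\frac{K-1}{\Lambda}\alpha_O^2+\frac{M-1}{\Lambda^2}\alpha_P^2-2\Lambda^3(\Lambda-1)^2\alpha_O\alpha_P.$$

The assumed inequality says exactly that this quadratic form is positive definite. ∎

Write $\Phi(x,q)=\int\Phi(x,y)\,q(dy)$ and $e(q)=\sup_x|F(x;q)-\Phi(x,q)|$. The function $e$ is continuous and vanishes at point masses.

**Lemma 8 (Averaging).** *Under Assumption 1, almost surely $\sum_{s<t}e(q_s)/n_s=o(\tau_t)$. Consequently,*

$$\sup_x\big|\ell_t(x)/\tau_t-(\Phi(x,\nu_t)-1)\big|\to0.\tag{9}$$

*Proof.* The functions $\Psi_O$ and $\Psi_P$ are multiples of logarithms of polynomials in $q$ with positive continuous kernels. So $\Psi$ is bounded, and

$$\Psi(q_{s+1})-\Psi(q_s)=\partial_{X_{s+1}}\Psi(q_s)/n_s+O(n_s^{-2}).$$

The first term on the right has conditional mean $\mathcal L\Psi(q_s)/n_s$ and conditional variance $O(n_s^{-2})$. Hence $\sum_{s<t}\mathcal L\Psi(q_s)/n_s$ is almost surely bounded. Theorem 2 therefore holds with $E$ in place of $D$.

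The proof of Theorem 1 showed that $A$ is a compact front in $\mathcal R$. Fix $\varepsilon>0$. By Lemma 7 and compactness, there is $C_\varepsilon>0$ such that $e\le\varepsilon+C_\varepsilon E$ on distributions supported on $A$. By continuity and Lemma 3, $e(q_s)\le2\varepsilon+C_\varepsilon E(q_s)$ for all large $s$. Average over $s$ and let $\varepsilon\to0$. ∎

It remains to exclude wandering between separated point masses.

**Proof of Theorem 3.** Fix a trajectory on which the preceding almost sure statements hold. Let $\Omega$ be the set of limit points of $\nu_t$. Each $\nu\in\Omega$ is supported on $A$. It also satisfies $\Phi(\cdot,\nu)\le1$, by (9) and Lemma 1(b). In particular,

$$\delta_y\in\Omega\quad\text{implies}\quad y\in U.\tag{10}$$

Let $\lambda_*=\min_AW$. We claim that for every $\lambda>\lambda_*$ outside $W(U)$,

$$z_t:=\max_{x:\,W(x)\le\lambda}\ell_t(x)/\tau_t\longrightarrow0.\tag{11}$$

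By the definition of $A$ and Lemma 1(b), $\limsup z_t=0$. Suppose that $z_s<-\eta$ infinitely often for some $\eta>0$, and fix $\varepsilon\in(0,\eta)$. There are then arbitrarily large $s<t$ such that

$$z_s<-\eta,\qquad z_j\le-\varepsilon\quad(s\le j<t),\qquad z_t>-\varepsilon.$$

By Lemma 1(c), $q_j\{W\le\lambda\}=o(1)$ uniformly over $s\le j<t$, as $s\to\infty$.

Let $x$ attain $z_t$, and put $h_x(y)=\lambda-W(x)+|x-y|^2$. This function is nonnegative and bounded. By (3), there is $c'>0$ such that $\Phi(x,y)\le1-c'h_x(y)$ whenever $W(y)>\lambda$. Using Lemma 8 on the rounds from $s$ to $t$, we obtain

$$-\varepsilon\tau_t\le\ell_t(x)\le-\eta\tau_s-c'\sum_{s\le j<t}\frac1{n_j}\int h_x\,dq_j+o(\tau_t).$$

Both explicit terms on the right are nonpositive, so each has size at most $(\varepsilon+o(1))\tau_t$. It follows that

$$\int h_x\,d\nu_t\le C\varepsilon+o(1),$$

with $C$ independent of $\varepsilon$. Let $\varepsilon\to0$ along a diagonal subsequence on which $x$ converges to some $x^\circ$. Along it, $\nu_t\to\delta_{x^\circ}$, and $W(x^\circ)=\lambda$. By (10), $\lambda\in W(U)$, a contradiction. This proves (11).

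(i) By Lemma 2, we can let $\lambda\downarrow\lambda_*$ through values outside $W(U)$. By (9), (11) and compactness, each $\nu\in\Omega$ has a point $x$ with $W(x)\le\lambda_*$ and $\Phi(x,\nu)=1$. But (3) gives $\Phi(x,y)<1$ for every $y\in A\setminus\{x\}$. Hence $\nu=\delta_x$, with $x\in U$ and $W(x)=\lambda_*$. Finally, $\Omega$ is compact and connected, because the space of distributions is compact and $\|\nu_{t+1}-\nu_t\|_{TV}\to0$.

(ii) Suppose that $\nu_t\to\delta_y$ along a subsequence and $y$ is strict. By (9), outside any neighborhood of $y$, the functions $\ell_t/\tau_t$ are eventually below a negative constant along that subsequence. Lemma 1(c) gives $q_t\to\delta_y$ along it. Every subsequence has a further subsequence of this kind.

(iii) A nonempty countable connected subset of the plane is a point $y$. So $\ell_t/\tau_t\to\Phi(\cdot,y)-1$ uniformly. For the upper bound on $q_t(O)$, apply Lemma 1(a) to the cells meeting $O$. For the lower bound, apply it to the cell containing a given $x\in O$, which lies in $O$ for small $\varepsilon$. Then let $\varepsilon\to0$. ∎

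### A.4 Finite Datasets, Remaining Pool Sizes, and Batches

**Proof of Corollary 4.** Theorem 3 gives $1-q_t(y)=O(t^{-\eta})$ for some $\eta>0$. Thus $\sum_s|F(x;q_s)-\Phi(x,y)|/n_s<\infty$. Applying (2) to the cell $\{x\}$ gives the power law.

Now fix $y\in U$ and put $V_t=1-q_t(y)$. By strictness, there is $\eta>0$ such that $F(x;q_t)\le1-\eta$ for all $x\ne y$ whenever $V_t\le\eta$. In this region, $V_t$ is a nonnegative supermartingale.

With positive probability, an initial run of selections of $y$ brings $V_t$ below $\eta/2$. By the maximal inequality, $V_t$ then stays below $\eta$ with conditional probability at least $1/2$. On that event, Lemma 1(c) gives $q_t\to\delta_y$. ∎

**Proof of Proposition 5.** Suppose that $q_t\to q$. Then $q$ is supported on the front $A$, and $F(\cdot\,;q)=1$ on $A$. So $\hat q=q$ and $\mathcal L\Psi_O(q)=\mathcal L\Psi_P(q)=0$. Theorem 2 gives $D(q)\le0$. By (7), it suffices to prove $\int J\,dq\ge0$, since this forces $c_O(x,x)=0$ on the support. The first formula for $J$ gives

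$$\int J\,dq=\int\kappa(x,x)\,q(dx)-1,\qquad\kappa(x,z)=\int k_P(x,y)k_O(y,z)\,\tilde q(dy).$$

Order $A$ by increasing $w$, or equivalently by decreasing $v$. Functions of the form $u\mapsto\mathbb E(u+S)^{-1}$ are log-convex. By (5), the Markov kernels $k_P(x,y)\tilde q(dy)$ and $k_O(y,z)q(dz)$ therefore have monotone likelihood ratios. Their composition $\Pi(x,dz)=\kappa(x,z)q(dz)$ is stochastically increasing in $x$.

Split $A$ into consecutive nonempty pieces $I_1,\dots,I_j$ and choose $x_i\in I_i$. With $I_{\le i}=I_1\cup\dots\cup I_i$,

$$\sum_i\Pi(x_i,I_i)=1+\sum_{i<j}\big(\Pi(x_i,I_{\le i})-\Pi(x_{i+1},I_{\le i})\big)\ge1.$$

As the diameters of the pieces tend to zero, the left side tends to $\int\kappa(x,x)\,q(dx)$, by uniform continuity of $\kappa$. ∎

**Proof of Proposition 6.** We show that the batched law has finite relative entropy with respect to the law of (1), which implies absolute continuity.

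Write $\sigma=\sigma(t)$, $j=t-\sigma$, and $f=d(\mu_t-\mu_\sigma)/d\mu_t\in[0,1]$. Then $d\hat q_\sigma/d\hat q_t=(1+O(j/t))(1-f)$. Bounding relative entropy by the $\chi^2$ divergence gives

$$\mathrm{KL}(\hat q_\sigma\,\|\,\hat q_t)\le C\Big(\frac{j^2}{t^2}+\int f^2\,dq_t\Big)\le C\Big(\frac{j^2}{t^2}+\frac jt\sum_{\sigma<i\le t}\frac1{\mu_t(\{X_i\})}\Big).$$

Let $d_\sigma$ be the number of distinct values among $X_1,\dots,X_\sigma$. A new value appears at step $i$ with probability $O(1/i)$, so $\mathbb Ed_\sigma=O(\log t)$.

Since $F$ is bounded, each summand has conditional mean at most $C(\theta+d_\sigma)/n_\sigma$, given the first $\sigma$ selections. The expected relative entropy at step $t$ is therefore $O(t^{2\gamma-2}\log t)$. This is summable, and the chain rule for relative entropy completes the proof. ∎
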